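# Tight Complexity of Variance Reduction on General Adaptive Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much variance reduction can accelerate general adaptive mirror descent on nonsmooth nonconvex finite sums. The proximal functions may be non-quadratic and may depend on the current sample. We describe them by two numbers: a condition number $\kappa$ and a rate $\delta\in[0,1]$ at which they may lose curvature. Let $\theta=\frac1\pi\arcsin\kappa^{-1/2}$. With $n$ components and mini-batch size $b$, the worst-case gradient complexity of the optimally tuned SVRAMD algorithm is
$$
n+\frac{L\Delta}{\epsilon}\left(b+\big(n\,b^{\theta-1/2}\big)^{\frac1{1+\theta}}+\frac{\delta^{\theta}n}{\sqrt b}\right),
$$
up to constants depending on $\kappa$ and a factor $\log^3n$. The upper bound is dimension-free. At $\delta=1$, the formula shows that the bound of Li, Wang, Zhang and Cheng is tight. For monotone proximal functions, it shows that one sample per step already gives a polynomial speedup, with exponent exactly $1/(1+\theta)$. We also find the exact noise floor without variance reduction, and prove linear convergence under the P-L condition.

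## 1 Introduction

Consider the composite problem
$$
\min_{x\in\mathbb R^d}F(x):=f(x)+h(x),\qquad f=\frac1n\sum_{i=1}^nf_i,
$$
where the $f_i$ are smooth and possibly nonconvex, and $h$ is a convex regularizer or the indicator of a convex set. Proximal gradient descent reaches squared stationarity error $\epsilon$ with $O(n/\epsilon)$ component gradients. The SVRG estimator (Johnson and Zhang, 2013) lowers this to $O(n+n^{2/3}/\epsilon)$ when it is used with mini-batches of size $n^{2/3}$ (Reddi et al., 2016; Li and Li, 2018).

Adaptive methods change their geometry during the run. Li, Wang, Zhang and Cheng (2020) asked whether SVRG accelerates this whole family. They proved that their algorithm, SVRAMD, costs $O(n+(b+n/\sqrt b)/\epsilon)$ for any uniformly strongly convex sequence of proximal functions. Their experiments also suggested that strongly adaptive methods need larger batches.

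This bound gives no acceleration when $b$ is constant, and it does not distinguish a slowly changing geometry from an arbitrary one. We therefore study the quantitative question: *for which adaptive geometries and mini-batch sizes does variance reduction help, and by exactly how much?*

Our contributions are the following.

1. We prove a dimension-free bound for SVRAMD in terms of $n$, $b$, the condition number $\kappa$ and the forgetting rate $\delta$ (Theorem 2). For $b=1$, it replaces the factor $n$ by $n^{1/(1+\theta)}+\delta^\theta n$. It covers non-quadratic, sample-dependent proximal functions, and extends to the P-L condition (Theorem 4).
2. We prove a matching lower bound, up to $\log^3n$, for all $n,b,\kappa,\delta$ (Theorem 3). It holds for every step size and epoch length, with individually smooth components.
3. Without variance reduction, we show that the noise floor at step size $\alpha$ is of order $(\alpha L+\delta)^{2\theta}\sigma^2/b$ (Theorem 1). This determines the smallest mini-batch that can reach a given accuracy.

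## 2 Additional Related Work

### 2.1 Adaptive Algorithms on Composite Problems

The analysis of Ghadimi et al. (2016) needs mini-batches of size $\sigma^2/\epsilon$. For a fixed proximal function, one sample per step suffices (Davis and Drusvyatskiy, 2019; Zhang and He, 2018; Fatkhullin and He, 2024).

For a changing geometry, Yun et al. (2020) use batches that grow with the horizon. The bounds of Wang and Yurtsever (2026) and Zhu and Huang (2026) retain a noise floor at fixed batch size. The closest single-sample result is that of Alacaoglu et al. (2020). They obtain the rate $\widetilde O(T^{-1/2})$ for projected AMSGrad, with constants polynomial in the dimension. Our bounds concern general proximal functions and do not depend on the dimension.

### 2.2 Other Gradient Estimators

Suitably tuned momentum removes the need for large batches in proximal SGD (Gao et al., 2024). Recursive estimators attain $O(n+\sqrt n/\epsilon)$ (Fang et al., 2018; Pham et al., 2019), which is optimal even under individual smoothness (Peng et al., 2026). Our lower bounds are statements about the plain mini-batch and SVRG estimators, and do not apply to these methods.

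## 3 Problem Setup and Notations

### 3.1 Notations

Norms are Euclidean, $F^*=\inf F$, and $B_\psi(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle$. We fix $\kappa>1$ and set
$$
\theta=\frac1\pi\arcsin\frac1{\sqrt\kappa}\in\Big(0,\frac12\Big).
$$
The letters $c,C$, with or without subscripts, denote positive constants depending only on $\kappa$. The same holds for constants implicit in $O(\cdot)$ and $\asymp$.

### 3.2 Assumptions and Definitions

Given a gradient estimate $v_t$ and a step size $\alpha>0$, adaptive mirror descent performs
$$
x_{t+1}=\arg\min_x\big\{\alpha\langle v_t,x\rangle+\alpha h(x)+B_{\psi_t}(x,x_t)\big\}.\tag{1}
$$
The function $\psi_t$ may depend on all samples drawn so far, including those in $v_t$. After dividing $\psi_t$ and $\alpha$ by a common constant, we may take the strong convexity constant to be one.

**Assumption 1.** Each $\phi_t=\psi_t-\frac12\|\cdot\|^2$ is convex with $(\kappa-1)$-Lipschitz gradient, and each $\phi_{t+1}-(1-\delta)\phi_t$ is convex.

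We call such a sequence *admissible*. Curvature may be added at any speed, but at most a fraction $\delta$ of the added curvature may be lost in one step.

*Example 1.* Every sequence of $1$-strongly convex, $\kappa$-smooth functions is admissible with $\delta=1$.

*Example 2.* Monotone sequences have $\delta=0$. These include the preconditioners of diagonal AdaGrad (Duchi et al., 2011) and AMSGrad (Reddi et al., 2018), with entries kept in $[1,\kappa]$.

*Example 3.* RMSProp uses $V_t=\beta V_{t-1}+(1-\beta)v_t^2$ coordinatewise. With offset $m$ and cap $g_{\max}$, its normalized preconditioner is $I+\operatorname{diag}(\min\{\sqrt{V_t},g_{\max}\})/m$. This is admissible with $\kappa=1+g_{\max}/m$ and $\delta=1-\sqrt\beta$.

**Assumption 2.** Each $f_i$ is $L$-smooth, $h$ is proper, closed and convex, and $F(x_0)-F^*\le\Delta$.

**Assumption 3** (used only in Theorem 1). For all $x$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$.

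**Definition 1.** The gradient mapping is $G(x)=L\big(x-\operatorname{prox}_{h/L}(x-\nabla f(x)/L)\big)$. The *error* of a run of $T$ steps is $\frac1T\sum_{t<T}\mathbb E\|G(x_t)\|^2$.

This measure does not depend on $\alpha$ or $\psi_t$, so different tunings can be compared. At the step size $1/L$ used by Li et al. (2020), their generalized gradient and $G$ agree in norm within a factor $\kappa+1$, by monotonicity of $\partial h$. Some upper bound on the curvature of $\psi_t$ is necessary for a guarantee on $G$, since otherwise the iterates can be made to move arbitrarily slowly.

**Definition 2.** The P-L condition holds with constant $\mu>0$ if $\|G(x)\|^2\ge2\mu(F(x)-F^*)$ on $\operatorname{dom}h$.

### 3.3 Comparison Measure

The SFO complexity is the number of evaluations of component gradients. A tuning is *$\epsilon$-successful* if its error is at most $\epsilon$ in every dimension, on every problem satisfying the assumptions, and for every admissible rule for choosing $\psi_t$. Table 1 lists the coefficient of $L\Delta/\epsilon$ in the complexity of SVRAMD.

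| Setting | Li et al. (2020) | This work (tight up to $\log^3n$) |
|---|---|---|
| $\delta=1$, any $b$ | $b+n/\sqrt b$ | $b+n/\sqrt b$ |
| $\delta=0$, any $b$ | $b+n/\sqrt b$ | $b+(nb^{\theta-1/2})^{1/(1+\theta)}$ |
| $b=1$, $\kappa=2$ | $n$ | $n^{4/5}+\delta^{1/4}n$ |
| $b=1$, $\kappa=4$ | $n$ | $n^{6/7}+\delta^{1/6}n$ |

*Table 1. Dependence of the SFO complexity on $n$, $b$ and the geometry.*

## 4 Algorithm and Convergence

In both algorithms, $I_t$ consists of $b$ independent uniform indices, and $\nabla f_{I_t}$ is the average of the corresponding gradients.

### 4.1 Adaptive Mirror Descent and Its Noise Floor

**Algorithm 1 (adaptive SMD).** For $t=0,\dots,T-1$, apply (1) with $v_t=\nabla f_{I_t}(x_t)$. Return a uniformly chosen $x_t$ with $t<T$.

**Theorem 1.** *Suppose Assumptions 1–3 hold.*

*(a) If $\alpha L\le c$, the error of Algorithm 1 is at most*
$$
C\left(\frac{\Delta}{\alpha T}+(\alpha L+\delta)^{2\theta}\frac{\sigma^2}{b}\right).
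$$

*(b) If $\epsilon\le cL\Delta$ and $(\alpha,b,T)$ is $\epsilon$-successful for all $n$, then*
$$
\alpha L<2,\qquad T>\frac{\Delta}{4\alpha\epsilon},\qquad(\alpha L+\delta)^{2\theta}\frac{\sigma^2}{b}\le C\epsilon.
$$

**Remarks.** The two parts are proved in Appendices B and C. The smallest usable mini-batch has order $\max\{1,\delta^{2\theta}\sigma^2/\epsilon\}$. Above this threshold, the optimal SFO complexity has order
$$
\frac{bL\Delta}{\epsilon}\max\left\{1,\Big(\frac{\sigma^2}{b\epsilon}\Big)^{1/(2\theta)}\right\}.
$$

### 4.2 The Variance Reduced Algorithm

We study the algorithm of Li et al. (2020) with full gradients at the snapshots, and number all inner steps consecutively.

**Algorithm 2 (SVRAMD).** Let $T$ be a multiple of the epoch length $K$. For $t=0,\dots,T-1$:

1. If $K$ divides $t$, set $\tilde x=x_t$ and compute $\nabla f(\tilde x)$.
2. Set $v_t=\nabla f_{I_t}(x_t)-\nabla f_{I_t}(\tilde x)+\nabla f(\tilde x)$.
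3. Choose $\psi_t$ and apply (1).

Return a uniformly chosen $x_t$ with $t<T$. Under the P-L condition, return $x_T$.

The SFO cost is $T(n/K+2b)$. For $n\ge2$ and $1\le b\le n$, define
$$
\Lambda=b+\big(nb^{\theta-1/2}\big)^{1/(1+\theta)}+\frac{\delta^\theta n}{\sqrt b}.
$$

### 4.3 Nonconvex Nonsmooth Convergence

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and*
$$
\alpha L\le c,\qquad \alpha LK(\alpha L+\delta)^\theta\le c\sqrt b.\tag{2}
$$
*Then the error of Algorithm 2 is at most $C\Delta/(\alpha T)$. In particular, $K=\lceil n/b\rceil$ and a suitable $\alpha\asymp b/(L\Lambda)$ give error $\epsilon$ with SFO complexity $O(n+\Lambda L\Delta/\epsilon)$.*

**Theorem 3.** *Let $\epsilon\le cL\Delta$. Every $\epsilon$-successful tuning $(\alpha,K,T)$ of Algorithm 2 has SFO cost at least*
$$
c\left(n+\frac{\Lambda}{\log^3n}\cdot\frac{L\Delta}{\epsilon}\right).
$$
*This remains true if $f$ is required to be a convex quadratic, $h$ the indicator of a polyhedron, and every $\psi_t$ quadratic.*

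**Remarks.** The proofs are in Appendices B and C. For fixed $\kappa$, the theorems have three consequences.

- With $b=1$, SVRAMD improves polynomially on proximal gradient descent exactly when $\delta$ is polynomially small in $n$.
- The coefficient $n^{2/3}$ requires $b=n^{2/3+o(1)}$. This holds even for monotone proximal functions, and for $\kappa$ arbitrarily close to one.
- Non-quadratic proximal functions have the same worst-case exponent as quadratic ones.

Since $\theta\sim1/(\pi\sqrt\kappa)$, the speedup at small $b$ fades as $\kappa$ grows. This is a scale-invariant counterpart, for mini-batches, of the observation of Li et al. (2020) that weaker convexity calls for larger batches.

The upper bound compares each iterate with all earlier ones, using power-law weights. Assumption 1 gives a positivity property for the time-reversed comparison, with later iterates. In frequency space the two comparisons differ by a rotation through at most $2\pi\theta$, and positivity survives this rotation when $\kappa\sin^2(\pi\theta)\le1$. The lower bound builds a trajectory at this threshold.

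### 4.4 Convergence under the P-L Condition

**Theorem 4.** *Suppose Assumptions 1 and 2 and the P-L condition hold, and let $\epsilon\le\Delta/2$. With $\alpha$ and $K$ as in Theorem 2, Algorithm 2 reaches $\mathbb EF(x_T)-F^*\le\epsilon$ with SFO complexity*
$$
O\left(\Big(n+\frac{L\Lambda}{\mu}\Big)\log\frac\Delta\epsilon\right).
$$

**Remarks.** The proof is in Appendix B. The algorithm needs neither restarts nor the value of $\mu$.

## 5 Conclusions

The condition number and the forgetting rate determine the worst-case benefit of SVRG in adaptive mirror descent, at every mini-batch size.

The lower bounds use worst-case proximal functions and a dimension that grows with the horizon. A particular rule such as RMSProp, or a separable regularizer, may allow better rates. We have not treated subsampled snapshots or proved a lower bound under the P-L condition. Whether the factor $\log^3n$ can be removed is also open.

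# Appendix

## A A Descent Inequality for Adaptive Mirror Descent

### A.1 Auxiliary Lemmas

This subsection is deterministic. Fix points $x_0,\dots,x_T$ and admissible functions $\psi_0,\dots,\psi_{T-1}$. Extend both sequences to all integers by repeating their first and last terms. Put
$$
d_t=x_{t+1}-x_t,\qquad p_t=\nabla\phi_t(x_{t+1})-\nabla\phi_t(x_t),\qquad M=\kappa-1,\qquad q=1-\delta.
$$
Then $\langle p_t,d_t\rangle\ge0$ and $\|p_t\|\le M\|d_t\|$.

The first lemma centers each increment of the proximal function at the point where it was added, as in FTRL-Proximal (McMahan, 2011).

**Lemma 1.** *For all $s\le t$,*
$$
\sum_{j=s}^tq^{t-j}\langle p_j,x_{t+1}-x_j\rangle\ge\frac1{2M}\left(\Big\|\sum_{j=s}^tq^{t-j}p_j\Big\|^2+\sum_{j=s}^tq^{t-j}\|p_j\|^2\right).
$$

**Proof.** Write $B_j=B_{\phi_j}$ for $j\ge s$, and set $B_{s-1}=0$. Define
$$
\Psi(y)=\sum_{j=s}^tq^{t-j}\big[B_j(y,x_j)-qB_{j-1}(y,x_j)\big].
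$$
Every bracket is nonnegative by Assumption 1. The sum telescopes to $\phi_t$ plus an affine function, so $\Psi$ is $M$-smooth. Hence $\Psi\ge\|\nabla\Psi\|^2/(2M)$.

At $y=x_{t+1}$, regrouping the terms gives $\nabla\Psi(y)=\sum_jq^{t-j}p_j$ and
$$
\Psi(y)=\sum_jq^{t-j}\big[B_j(y,x_j)-B_j(y,x_{j+1})\big]=\sum_jq^{t-j}\big[\langle p_j,y-x_j\rangle-B_j(x_j,x_{j+1})\big].
$$
Finally, $B_j(x_j,x_{j+1})\ge\|p_j\|^2/(2M)$ because $\phi_j$ is convex and $M$-smooth. ∎

Fix an integer $W\ge1$ and let $r=1-1/W$. Define
$$
A(\zeta)=(1-r\zeta)^{-2\theta}=\sum_{k\ge0}a_k\zeta^k,\qquad w_k=a_k+\mathbf 1_{\{k=0\}},\qquad\lambda_k=w_k-w_{k+1}.
$$
Since $a_0=1$ and $a_{k+1}=a_k\,r(k+2\theta)/(k+1)$, we have
$$
w_0=2,\qquad w_k\asymp r^k(k+1)^{2\theta-1},\qquad\lambda_k\ge\frac{w_k}W,\qquad S:=\sum_kw_k=1+W^{2\theta}.\tag{3}
$$

For a finitely supported sequence $y$, let $\hat y=\sum_ty_t\zeta^t$, where $\zeta=e^{i\omega}$. Integrals below are with respect to $d\omega/2\pi$ on $[-\pi,\pi]$. Note that $|1-\rho\zeta|\asymp1-\rho+|\omega|$ uniformly in $\rho\in[0,1]$. Set
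$$
D=|1-r\zeta|,\qquad\mathcal E=\int D^{-1-2\theta}\big(\|\hat d\|^2+\|\hat p\|^2\big).
$$

The next lemma is a multiplier argument in the tradition of Zames and Falb (1968), here for a nonlinearity that changes with time.

**Lemma 2.** *There is $c_0\in(0,1)$ such that, if $W=1$ or $\delta W\le c_0$, then*
$$
Q:=\sum_t\sum_{k\ge0}a_k\langle d_t+p_t,d_{t-k}\rangle\ge\frac cW\,\mathcal E.
$$

**Proof.** If $W=1$, then $D=1$ and $Q\ge\sum_t\|d_t\|^2\ge c\,\mathcal E$. Assume now that $W\ge2$, so that $0<r<q$.

*Step 1: exponential weights.* Fix $\rho\in(0,r]$. Average Lemma 1 over a random $s$ with $\Pr(t-s\ge k)=(\rho/q)^k$. Then sum over $t\in\mathbb Z$ and multiply by $1-\rho$. This gives
$$
\sum_j\sum_{k\ge0}\rho^k\langle p_j,d_{j+k}\rangle\ge\frac1{2M}\left(\frac{1-\rho}{1-q\rho}\sum_{i,j}\rho^{|i-j|}\langle p_i,p_j\rangle+\sum_j\|p_j\|^2\right).
$$
The kernel $\rho^{|k|}$ has Fourier transform
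$$
\frac{1-\rho^2}{|1-\rho\zeta|^2}=2\operatorname{Re}\frac1{1-\rho\zeta}-1.
$$
Also $1-\frac{1-\rho}{1-q\rho}\le\frac{\delta}{1-\rho}$. Therefore
$$
\sum_j\sum_{k\ge0}\rho^k\langle p_j,d_{j+k}\rangle\ge\frac1M\int\left(\operatorname{Re}\frac1{1-\rho\zeta}-\frac{\delta}{|1-\rho\zeta|^2}\right)\|\hat p\|^2.\tag{4}
$$

*Step 2: power-law weights.* Let $\rho=rU$, where $U$ has the $\mathrm{Beta}(2\theta,1-2\theta)$ distribution. Then $\mathbb E\rho^k=a_k$.

We have $|1-\rho\zeta|\ge c(D+1-U)$, and the density of $1-U$ is at most $Cu^{-2\theta}$ on $(0,\frac12]$. Since $D\le2$, it follows that $\mathbb E|1-\rho\zeta|^{-2}\le CD^{-1-2\theta}$.

Let $z=\langle\hat d,\hat p\rangle$, using the Hermitian product that is linear in its first argument. Averaging (4) over $U$ gives
$$
\int\operatorname{Re}(\bar Az)\ge\frac1M\int(\operatorname{Re}A)\|\hat p\|^2-C\delta\,\mathcal E.\tag{5}
$$

*Step 3: time reversal.* By Parseval's identity, $Q=\int\big[(\operatorname{Re}A)\|\hat d\|^2+\operatorname{Re}(Az)\big]$. Moreover,
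$$
|(A-\bar A)z|\le2|\operatorname{Im}A|\,\|\hat d\|\|\hat p\|\le\sqrt M\,|\operatorname{Im}A|\big(\|\hat d\|^2+\|\hat p\|^2/M\big).
$$
Together with (5), this yields
$$
Q\ge\int\big(\operatorname{Re}A-\sqrt M\,|\operatorname{Im}A|\big)\big(\|\hat d\|^2+\|\hat p\|^2/M\big)-C\delta\,\mathcal E.
$$

Let $\beta=|\arg(1-r\zeta)|<\pi/2$. The definition of $\theta$ says that $\sqrt M=\cot(\pi\theta)$. Hence
$$
\operatorname{Re}A-\sqrt M\,|\operatorname{Im}A|=D^{-2\theta}\,\frac{\sin\big(2\theta(\pi/2-\beta)\big)}{\sin(\pi\theta)}\ge cD^{-2\theta}\cos\beta\ge\frac cWD^{-1-2\theta}.
$$
The last step uses $D\cos\beta=1-r\cos\omega\ge1/W$. Thus $Q\ge(c/W-C\delta)\mathcal E$, which proves the claim for small $c_0$. ∎

**Lemma 3.** *For $y=d$ or $y=d+p$, let $V_y(k)=\sum_{s\in\mathbb Z}\|y_s+\dots+y_{s+k-1}\|^2$. Then*
$$
V_y(k)\le Ck^2W^{-1-2\theta}\mathcal E\quad(k\ge W),\qquad\qquad\sum_k\lambda_kV_d(k)\le C\mathcal E.
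$$

**Proof.** Parseval's identity gives $V_y(k)\le\int\min\{k,\pi/|\omega|\}^2\|\hat y\|^2$. For $k\ge W$, considering $|\omega|\le1/W$ and $|\omega|>1/W$ separately shows that
$$
\min\{k,\pi/|\omega|\}^2D^{1+2\theta}\le Ck^2W^{-1-2\theta}.
$$
This proves the first claim.

For the second, let $N=\lceil\pi/|\omega|\rceil$. Summation by parts and (3) give
$$
\sum_k\lambda_k\min\{k,N\}^2=\sum_{k=1}^N(2k-1)w_k\le C\min\{N,W\}^{1+2\theta}\le CD^{-1-2\theta}.\qquad∎
$$

### A.2 The Main Inequality

Consider (1) with $v_t=\nabla f(x_t)+\xi_t$, where $\xi_t$ has mean zero given the past. Write $\sigma_t^2=\mathbb E\|\xi_t\|^2$ and $\bar F_t=\mathbb EF(x_t)$. The starting point may be random, so the following lemma also applies to any segment of a run.

**Lemma 4.** *The following holds after decreasing $c_0$ if necessary. Suppose $\alpha LW\le c_0$, and either $W=1$ or $\delta W\le c_0$. Then*
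$$
\sum_{t<T}\mathbb E\|G(x_t)\|^2\le C\left(\frac{\bar F_0-F^*}{\alpha}+W^{-2\theta}\sum_{t<T}\sigma_t^2\right).\tag{6}
$$
*Moreover, for every integer $N\ge\max\{T,W\}$,*
$$
\bar F_T+\frac{c}{\alpha N}\mathbb E\|x_T-x_0\|^2\le\bar F_0+C\alpha NW^{-2\theta}\max_{t<T}\sigma_t^2.\tag{7}
$$

**Proof.** Optimality in (1) gives $-v_t-(d_t+p_t)/\alpha\in\partial h(x_{t+1})$. Combining this with the smoothness of $f$, we obtain for every $u\in\operatorname{dom}h$
$$
F(x_{t+1})-F(u)\le-\Big\langle\xi_t+\frac{d_t+p_t}{\alpha},\,x_{t+1}-u\Big\rangle+\frac L2\|d_t\|^2+\frac L2\|u-x_t\|^2.\tag{8}
$$
Taking $u=x_t$ shows by induction that all expectations below are finite for both algorithms.

*Step 1: comparison with past iterates.* Take $u=x_{t-k}$ in (8), multiply by $\lambda_k$, and sum over $k\ge0$ and $0\le t<T$. The left side telescopes to $\sum_kw_k(F(x_{T-k})-F(x_0))$. On the right we use
$$
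\sum_k\lambda_k(x_{t+1}-x_{t-k})=\sum_kw_kd_{t-k}.
$$
The terms $\langle\xi_t,d_{t-k}\rangle$ with $k\ge1$ have mean zero. The remaining terms are at most
$$
-\frac Q\alpha+\sum_{t<T}\Big(-\frac{\|d_t\|^2}{\alpha}-2\langle\xi_t,d_t\rangle+L\|d_t\|^2\Big)+\frac L2\sum_k\lambda_kV_d(k).
$$
For $\alpha L\le1/2$, each summand in the middle is at most $2\alpha\|\xi_t\|^2$. Lemmas 2 and 3 and the condition $\alpha LW\le c_0$ now give
$$
\sum_kw_k(\bar F_{T-k}-\bar F_0)+\frac{c}{\alpha W}\mathbb E\mathcal E\le2\alpha\sum_{t<T}\sigma_t^2.\tag{9}
$$

*Step 2: proof of (7).* We use a weighted form of the suffix averaging of Shamir and Zhang (2013). Put
$$
S_k=\sum_{j\le k}w_j,\qquad m_k=\frac1{S_k}\sum_{j\le k}w_j\bar F_{T-j}.
$$
Applying (9) to the last $\min\{k,T\}$ steps gives
$$
S_{k-1}(m_{k-1}-\bar F_{T-k})\le2\alpha\sum_{j=1}^{\min\{k,T\}}\sigma_{T-j}^2.
$$
We also have $m_{k-1}-m_k=(w_k/S_k)(m_{k-1}-\bar F_{T-k})$. Summing over $k\ge1$ therefore yields
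$$
\bar F_T-m_\infty\le2\alpha\sum_{j=1}^T\sigma_{T-j}^2\Big(\frac1{S_{j-1}}-\frac1S\Big).
$$
Adding (9) divided by $S$, we get
$$
\bar F_T-\bar F_0+\frac{c\,\mathbb E\mathcal E}{\alpha W^{1+2\theta}}\le2\alpha\sum_{j=1}^T\frac{\sigma_{T-j}^2}{S_{j-1}}.
$$

By (3), $S_{j-1}\ge c\min\{j,W\}^{2\theta}$, so $\sum_{j\le T}1/S_{j-1}\le CNW^{-2\theta}$. At least $N$ windows of length $2N$ contain all $T$ steps. Hence Lemma 3 gives
$$
N\|x_T-x_0\|^2\le V_d(2N)\le CN^2W^{-1-2\theta}\mathcal E.
$$
These estimates prove (7).

*Step 3: proof of (6).* For the analysis, extend the run by $W$ steps with exact gradients and the last proximal function. In this step $\mathcal E$ refers to the extended run.

Put $\eta=\alpha W$, $G_s=G(x_s)$ and $u_s=x_s-\eta G_s$. Since $\eta L\le1$, the point $u_s$ lies between $x_s$ and its proximal gradient step. Convexity of $h$ and smoothness of $f$ give
$$
F(u_s)\le F(x_s)-\eta\|G_s\|^2+\tfrac L2\eta^2\|G_s\|^2.
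$$

Let $\nu=w_{W-1}/W\asymp W^{2\theta-2}$. By (3), $\nu\le\lambda_k$ for $k<W$. Repeat Step 1 with one change: for $0\le s<T$ and $0\le k<W$, at time $t=s+k$, move weight $\nu$ from the comparator $x_s$ to $u_s$. The new noise terms have mean zero, and
$$
\tfrac L2\|u_s-x_t\|^2\le L\eta^2\|G_s\|^2+L\|x_s-x_t\|^2.
$$
For $\eta L\le1/3$, the left side thus has a net gain of at least $\frac12\nu W\eta\sum_s\|G_s\|^2$, and the term involving $V_d$ at most doubles.

With $Z_s=\sum_{k<W}(d_{s+k}+p_{s+k})$, the only other new term on the right is
$$
-\frac{\nu\eta}{\alpha}\sum_s\langle Z_s,G_s\rangle\le\frac{\nu W\eta}{4}\sum_s\|G_s\|^2+\frac\nu\alpha\sum_s\|Z_s\|^2.
$$
By Lemma 3, the last term is at most $C\mathcal E/(\alpha W)$. Since $\nu W\eta\asymp\alpha W^{2\theta}$ and $F\ge F^*$, we conclude that
$$
c\alpha W^{2\theta}\sum_{s<T}\mathbb E\|G_s\|^2\le S(\bar F_0-F^*)+2\alpha\sum_{t<T}\sigma_t^2+\frac{C\,\mathbb E\mathcal E}{\alpha W}.
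$$
By (9) for the extended run, the last term is at most a constant times the sum of the first two. This proves (6). ∎

## B Proofs of the Upper Bounds

Take $W=\max\{1,\lfloor c_1/(\alpha L+\delta)\rfloor\}$ with $c_1\le c_0$ small, and assume $\alpha L\le c_1$. Then Lemma 4 applies, $\alpha LW\le c_1$, and $W\asymp1/(\alpha L+\delta)$. The constants in Lemma 4 do not depend on $c_1$.

**Proof of Theorem 1(a).** Substitute $\sigma_t^2\le\sigma^2/b$ in (6). ∎

**Proof of Theorem 2.** Consider one epoch, and number its iterates $x_0,\dots,x_K$. Let $N=K+W$ and $R^2=\max_{t\le K}\mathbb E\|x_t-x_0\|^2$. The estimator is conditionally unbiased, and $\sigma_t^2\le L^2R^2/b$. On every segment of the epoch, the last term of (7) is therefore at most
$$
e:=C\alpha NW^{-2\theta}L^2R^2/b.
$$

Split the epoch at a time where the maximum $R^2$ is attained, and apply (7) to both parts. This gives
$$
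\bar F_K+\frac{cR^2}{\alpha N}\le\bar F_0+2e.
$$
The ratio of $e$ to $R^2/(\alpha N)$ is at most
$$
C\Big(\frac{\alpha^2L^2K^2W^{-2\theta}}b+c_1^2\Big).
$$
Choose $c_1$, and then the constant in (2), so small that $3e\le cR^2/(\alpha N)$. We obtain
$$
0\le e\le\bar F_0-\bar F_K.\tag{10}
$$

Consequently,
$$
W^{-2\theta}\sum_{t<K}\sigma_t^2\le\frac{Ce}\alpha\le\frac{C(\bar F_0-\bar F_K)}\alpha.
$$
Sum this over the epochs and substitute into (6) for the whole run:
$$
\sum_{t<T}\mathbb E\|G(x_t)\|^2\le\frac{C(\bar F_0-F^*)}{\alpha}.\tag{11}
$$
This is the stated error bound.

For $K=\lceil n/b\rceil$, condition (2) holds when
$$
\frac1{\alpha L}=C\left(1+\Big(\frac n{b^{3/2}}\Big)^{1/(1+\theta)}+\frac{\delta^\theta n}{b^{3/2}}\right)=\frac{C\Lambda}b
$$
with $C$ large enough. It then suffices to take $T\le K+C\Delta/(\alpha\epsilon)$ steps, at an average cost of at most $3b$ each. ∎

**Proof of Theorem 4.** Let $t$ belong to the epoch from $s$ to $s+K$. By (7) and (10),
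$$
\bar F_{s+K}\le\bar F_t+(\bar F_s-\bar F_{s+K}).
$$
The expected snapshot values are nonincreasing by (10). Summing over $t<T$, and using the P-L condition and (11), gives
$$
T(\bar F_T-F^*)\le\sum_{t<T}(\bar F_t-F^*)+K(\bar F_0-F^*)\le\Big(\frac C{\alpha\mu}+K\Big)(\bar F_0-F^*).
$$
The same argument applies from every snapshot. Hence the expected gap halves every $O(K+1/(\alpha\mu))$ steps, which cost $O(n+L\Lambda/\mu)$ gradients. ∎

## C Proofs of the Lower Bounds

Here $x_0=0$ unless stated otherwise, $h$ is an indicator, and $\psi_t(x)=\frac12\langle x,H_tx\rangle$. Admissibility means
$$
I\preceq H_t\preceq\kappa I,\qquad H_{t+1}-I\succeq(1-\delta)(H_t-I).
$$
Auxiliary notation is local to this appendix.

### C.1 Auxiliary Lemmas

**Lemma 5.** *If $\epsilon\le L\Delta/4$, every $\epsilon$-successful tuning of either algorithm has $\alpha L<2$ and $T>\Delta/(4\alpha\epsilon)$.*

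**Proof.** Use one dimension, identical components and $H_t=1$. If $\alpha L\ge2$, take $F(x)=Lx^2/2$ and $x_0^2=2\Delta/L$. Every iterate then has $G(x_t)^2\ge2L\Delta>\epsilon$.

Next take $f(x)=-gx$ on $[0,\Delta/g]$, with $g=\sqrt{2\epsilon}$. For $t\le\Delta/(4\alpha\epsilon)$, we have $x_t=\alpha gt$ and $x_t+g/L\le\Delta/g$. Thus $G(x_t)^2=2\epsilon$. ∎

From now on assume $\alpha L<2$. The next lemma supplies the extremal trajectory. Its profile is a two-sided version of the kernel of Mandelbrot and Van Ness (1968).

**Lemma 6.** *There are constants $c_2,C_2$ with the following property. For every integer $W\ge1$, there are finite-dimensional points $z_0=0,z_1,\dots,z_W$ and diagonal matrices $I\preceq D_0\preceq\dots\preceq D_{W-1}\preceq\kappa I$ such that, with $V=c_2W^{-\theta}$,*
$$
\langle D_t(z_{t+1}-z_t),z_{t+1}-z_s\rangle+2V^2|t+1-s|\le C_2^2\,\mathbf 1_{\{s\le t\}}\tag{12}
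$$
*for all $0\le t<W$ and $0\le s\le W$.*

**Proof.** *Step 1: the profile.* Let $\beta=\frac12-\theta$, so that $\cos(\pi\beta)=\kappa^{-1/2}$. Define
$$
Y(r)=\begin{cases}r^\beta,&r>0,\\ \kappa^{-1/2}|r|^\beta,&r\le0,\end{cases}\qquad\qquad H(r)=\begin{cases}1,&r>0,\\ \kappa,&r\le0.\end{cases}
$$
Consider the beta integrals
$$
I_1=\int_0^\infty\big(r(1+r)\big)^{\beta-1}dr=\frac{\Gamma(\beta)\Gamma(1-2\beta)}{\Gamma(1-\beta)},\qquad I_2=\int_0^1\big(r(1-r)\big)^{\beta-1}dr=\frac{\Gamma(\beta)^2}{\Gamma(2\beta)}.
$$
The reflection formula gives $I_2=2\cos(\pi\beta)I_1=2I_1/\sqrt\kappa$. Splitting the real line at $0$ and $-\tau$, we find
$$
\int H(r)Y'(r)Y'(r+\tau)\,dr=\beta^2|\tau|^{-2\theta}\times\begin{cases}2I_1-\sqrt\kappa\,I_2=0,&\tau>0,\\ 2I_1-I_2/\sqrt\kappa>0,&\tau<0.\end{cases}\tag{13}
$$

*Step 2: truncation.* Let $U=C_3W$ with $C_3\ge2$, and set $P=(U^\beta-Y)_+$. Write $J(\tau)=\int H(r)P'(r)P'(r+\tau)\,dr$.

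For $0<|\tau|\le W$, $J(\tau)$ is obtained from (13) by omitting those $r$ for which $r$ or $r+\tau$ lies outside the support of $P$. The omitted set contains $(U,\infty)$. On this set $r$ and $r+\tau$ have the same sign and $|r|\ge U/2$, so the integrand is positive and comparable to $|r|^{2\beta-2}$. The omitted integral is therefore comparable to $U^{-2\theta}$, uniformly in $C_3$.

For $C_3$ large, it follows that $J\le-cW^{-2\theta}$ on $(0,W]$ and $J\ge cW^{-2\theta}$ on $[-W,0)$. Integrating from $0$ to $\tau$ gives
$$
\int H(r)P'(r)\big(P(r+\tau)-P(r)\big)\,dr\le-c|\tau|W^{-2\theta}\qquad(|\tau|\le W).\tag{14}
$$

*Step 3: discretization.* For $j\in\mathbb Z$, let $\tilde z_t(j)=P(j-t)-P(j)$, and let $\tilde D_t=\operatorname{diag}(H(j-t))$. We keep only the finitely many coordinates that are ever nonzero. With $e_i=P(i)-P(i-1)$ and $\tau=t+1-s$,
$$
\langle\tilde D_t(\tilde z_{t+1}-\tilde z_t),\tilde z_{t+1}-\tilde z_s\rangle=\sum_iH(i)\,e_i\big(P(i-1+\tau)-P(i-1)\big).
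$$
The function $P$ is monotone between consecutive integers. Hence this sum differs from the integral in (14) by at most
$$
\kappa\sum_i|e_i|\big(|e_i|+|e_{i+\tau}|\big)\le2\kappa\sum_i\big(Y(i)-Y(i-1)\big)^2=:C_4.
$$
The constant $C_4$ is finite because $\beta<1/2$.

*Step 4: correction.* Append coordinates $y_t$ with $y_0=0$ and $y_{t+1}-y_t=\sqrt{C_4}(\mathbf e_t+\mathbf e_{t+1})$, where the $\mathbf e_t$ are orthonormal. Then $\langle y_{t+1}-y_t,y_{t+1}-y_s\rangle$ equals $-C_4$ for $s\ge t+2$, and is at most $3C_4$ for $s\le t$.

Take $z_t=(\tilde z_t,y_t)$, $D_t=\tilde D_t\oplus I$, $C_2^2=4C_4$ and $c_2$ small. This gives (12), the case $s=t+1$ being trivial. ∎

We now turn this trajectory into a feasible set. An *engine* is the polyhedron of points $(z,u,o)$, with inputs $u\in\mathbb R^W$ and output $o\in\mathbb R$, such that for all $0\le t<W$
$$
u_t\le C_2,\qquad\langle D_t(z_{t+1}-z_t),z-z_{t+1}\rangle+C_2(C_2-u_t)\ge2V\,|o-(t+1)V|.
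$$
Its *state $s$* has $z=z_s$, $o=sV$ and $u_t=C_2\mathbf 1_{\{t<s\}}$. Every state is feasible by (12). Whenever $p\ge C_2$ and $|p'|\le2V$, every feasible point satisfies
$$
\langle D_t(z_{t+1}-z_t),z-z_{t+1}\rangle-p\,(u_t-C_2)+p'\big(o-(t+1)V\big)\ge0.\tag{15}
$$
This is the optimality condition for a step from state $t$ to state $t+1$, when the subproblem has partial derivatives $-p$ in $u_t$ and $p'$ in $o$. An engine of scale $a$ is obtained by multiplying the polyhedron, the states and these derivatives by $a$.

The next lemma drives engines by sampling noise. Set
$$
B=2\lceil1/(\alpha L)\rceil,\qquad W=\min\{B,\lceil1/\delta\rceil\}\asymp\frac1{\alpha L+\delta},\qquad\eta=\frac{\min\{1,\kappa-1\}}6,
$$
with $W=B$ if $\delta=0$. Let $N_t\in\mathbb Z_{\ge0}^n$ count the occurrences of each index in $I_t$.

A *gadget* consists of $\lceil B/W\rceil$ engines and an unconstrained scalar $\chi$, and it contributes $L\chi^2/8$ to every $f_i$. Its initial metric is $D_0$ on each $z$ and the identity elsewhere. It stays at zero until it is used.

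**Lemma 7.** *Let $n\ge2b$, $\ell\ge1$ and $A>0$. Take an unused gadget whose engines have scale $a=c_3A/\sqrt{b\ell}$, with $c_3$ small. Suppose the following hold during $B$ consecutive steps, which we call a burst.*

- *On an unconstrained block $w\in\mathbb R^n$, the vector $\alpha v_t$ equals $A(N_t/b-\mathbf 1/n)$.*
- *Each index has been drawn at most $\ell$ times in all bursts on this block, including the present one.*
- *At the start, the metric on $w$ is $I+(2\eta/\ell)\operatorname{diag}(\sum N_\tau)$, where the sum runs over earlier bursts on this block.*

*Then admissible metrics can be chosen, using only present and past samples, so that $B/2$ iterates of the burst satisfy*
$$
\|G(x_t)\|^2\ge\frac{cA^2}{\alpha^2b\ell}\,W^{-2\theta}.
$$
*Each step changes $w_i$ by at most $A(2N_{t,i}/b+1/n)$, and the metric on $w$ again has the stated form after the burst.*

**Proof.** Run the engines one after another for $W$ steps each, stopping after $B$ steps in total. A dot denotes the increment of a variable in one step.

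*The metrics.* At its step $k$, the active engine has metric $D_k$ on $z$. Put $\varrho=-N_t/\sqrt{b\ell}$, and add two couplings to the quadratic form:
$$
\eta\big(\langle\varrho,\dot w\rangle-\dot u_k\big)^2+\eta(\dot\chi-\dot o)^2.
$$
After the step, replace the first coupling by $(2\eta/\ell)\sum_iN_{t,i}\dot w_i^2+2\eta\dot u_k^2$, which dominates it by Cauchy–Schwarz. When the engine stops, replace the second coupling by its majorant $2\eta\dot\chi^2+2\eta\dot o^2$.

Let the accumulated extra diagonal weight on $\chi$ decay by the factor $1-\delta$ per step. If the gadget has more than one engine, then $(1-\delta)^W\le1/2$. In all cases this weight is therefore at most $4\eta$. No other part of the metric decreases, and outside the $z$ coordinates the metric is at most $(1+6\eta)I$. The sequence is thus admissible.

*The input.* We verify that the active engine advances by one state. Set $\dot u_k=aC_2$, and let $E\preceq2I$ be the current diagonal part of the metric on $w$. Write
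$$
y=-A(N_t/b-\mathbf 1/n),\qquad\Phi=\eta\big(\langle\varrho,\dot w\rangle-aC_2\big).
$$
Stationarity in $w$ reads $E\dot w+\Phi\varrho=y$. Hence
$$
\Phi=\frac{\langle\varrho,E^{-1}y\rangle-aC_2}{1/\eta+\langle\varrho,E^{-1}\varrho\rangle}.
$$
From $n\ge2b$, $\sum_iN_{t,i}=b$ and $N_{t,i}\le\ell$, we get
$$
\|\varrho\|\le1,\qquad\frac{A}{4\sqrt{b\ell}}\le\langle\varrho,E^{-1}y\rangle\le\frac{A\ell}{\sqrt{b\ell}}.
$$
For small $c_3$ this gives $\Phi\ge2aC_2$. The derivative of the subproblem in $u_k$ is then $aC_2-\Phi\le-aC_2$. The upper estimate gives $\Phi|\varrho_i|\le AN_{t,i}/b$, which proves the bound on $\dot w_i$.

*The output.* Set $\dot o=aV$ and $\lambda=\alpha L/4\le1/2$. Stationarity in $\chi$ gives
$$
\dot\chi=\frac{\eta aV-\lambda\chi}{m_t},
$$
where $m_t\in[1,2]$ is the diagonal entry of the metric at $\chi$. By induction, $0\le\chi\le\eta aV/\lambda$ and $0\le\dot\chi\le aV$. The derivative of the subproblem in $o$ is $aV+\eta(aV-\dot\chi)\in[0,2aV]$.

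By (15), the proposed point satisfies all optimality conditions of the strongly convex problem (1). It is therefore the next iterate. Inactive engines are uncoupled and have zero gradient, so they do not move.

Finally, $\eta aV/\lambda-\chi$ is multiplied by at most $1-\lambda/2$ in each step. After $B/2$ steps we have $\chi\ge caV/\lambda$. The $\chi$ coordinate of $G$ is $L\chi/4\ge caV/\alpha$, which gives the claim. ∎

If a count is about to exceed $\ell$, we replace the existing couplings by their majorants and stop using that block. The rule is then admissible on every sample path.

### C.2 Main Proofs

**Proof of Theorem 1(b).** Lemma 5 gives the first two claims. It also gives $T\ge B$ when $\epsilon\le cL\Delta$. The third claim is trivial if $\sigma=0$.

Otherwise take $n=2(Tb)^2$, an unconstrained block $w\in\mathbb R^n$, and $\lfloor T/B\rfloor$ gadgets. Add the term $\sigma(w_i-\frac1n\sum_kw_k)$ to $f_i$. Assumptions 2 and 3 hold.

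With probability at least $3/4$, no index is drawn twice. On this event, apply Lemma 7 to consecutive bursts with $A=\alpha\sigma$ and $\ell=1$. At least $T/4$ iterates then satisfy $\|G\|^2\ge c\sigma^2W^{-2\theta}/b$. Since $W\asymp1/(\alpha L+\delta)$, the claim follows. ∎

**Proof of Theorem 3.** *Step 1: reduction.* Define
$$
K'=\min\Big\{\frac K{20},\frac n{3b}\Big\},\qquad X=\max\Big\{\Big(\frac{K'}{\sqrt b}\Big)^{1/(1+\theta)},\frac{\delta^\theta K'}{\sqrt b}\Big\},\qquad\ell=\lceil\log_2(100n)\rceil.
$$
We will prove that
$$
T\ge\frac{cXL\Delta}{\epsilon\,\ell^3}.\tag{16}
$$

To see that this suffices, note that the SFO cost is at least $cTn/K'$. Since $K'\le n/b$, the quantity $nX/K'$ is at least each of the last two terms of $\Lambda$. The cost is also at least $n$, and it is at least $bT\ge bL\Delta/(8\epsilon)$ by Lemma 5.

If $\alpha LX\le C_5$, then (16) follows from Lemma 5. We may therefore assume $\alpha LX>C_5$ for a large constant $C_5$. Then $K'\ge X\ge50B$ and $n\ge2b$.

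*Step 2: the finite sum.* For a small constant $c_4$, put
$$
g=\sqrt{\frac{\Delta}{2\alpha T}},\qquad R=\alpha gK',\qquad\gamma=\frac{c_4}\ell\min\Big\{1,\sqrt{\frac{b}{\alpha^2L^2K'}}\Big\},\qquad A=\alpha\gamma LR.
$$
The variables are:

- a scalar $s\in[0,2\alpha gT]$;
- $T$ gadgets, with the scale given in Lemma 7;
- $J=\lfloor T/(2K')\rfloor$ blocks $w^0,\dots,w^{J-1}\in[-\bar w,\bar w]^n$, where $\bar w=4A\ell/b\le R$.

Fix a smooth function $\varphi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals one on $[\frac13,\frac23]$. Fix a smooth compactly supported $S_0$ with $S_0(x)=x$ on $[-1,1]$, and let $S(x)=RS_0(x/R)$. Define
$$
f_i=-gs+\frac L8\sum_{\text{gadgets}}\chi^2+\gamma LR\sum_{j<J}\varphi\Big(\frac sR-j\Big)\Big(S(w_i^j)-\frac1n\sum_kS(w_k^j)\Big).
$$
The summands of the last term have disjoint supports in $s$, so its Hessian has norm at most $C\gamma L$. Each $f_i$ is thus $L$-smooth for small $c_4$. The last term averages to zero over $i$. Hence $f$ is a convex quadratic, and $F(0)-F^*=2\alpha g^2T=\Delta$.

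*Step 3: the motion of $s$.* The coordinate $s$ has metric one and is never coupled. At all feasible iterates and snapshots, the $s$ coordinate of $v_t$ differs from $-g$ by at most
$$
C\gamma L\bar w\le C\gamma^2\ell\,\frac{\alpha^2L^2K'}b\,g\le\frac g2.
$$
Thus $s$ increases by between $\alpha g/2$ and $3\alpha g/2$ in every step, on every sample path.

By time $T$, it has crossed all the *cells* $[jR,(j+1)R)$ with $j<J$. It spends at most $2K'+1$ steps in each cell, and at least $K'/5$ consecutive steps in the middle third. On entering the middle third of cell $j$, we run $\lfloor K'/(5B)\rfloor$ consecutive bursts on the block $w^j$, each with a new gadget. The metric on $w^j$ is initially the identity.

*Step 4: good cells.* Call a cell *good* if it contains no snapshot and no index is drawn more than $\ell$ times while $s$ is in it.

The draws made in a cell are among the first $(2K'+1)b\le n$ draws after it is entered. By a union bound, the second condition fails with probability at most $n/(\ell+1)!\le1/100$. There are $T/K\le T/(20K')$ snapshots, while $J\ge0.45\,T/K'$. The expected number of good cells is therefore at least $T/(3K')$.

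The block $w^j$ is zero when cell $j$ is entered. If the cell is good, the current snapshot lies in an earlier cell throughout the visit. On this block we then have
$$
\alpha v_t=A\,\varphi(s_t/R-j)\,(N_t/b-\mathbf 1/n).
$$
Each unconstrained step, inside or outside a burst, changes $w_i^j$ by at most $A(2N_{t,i}/b+1/n)$. During the visit these changes total at most $A(2\ell+1)/b<\bar w$. By induction the box constraint is inactive, so Lemma 7 applies to every burst in the cell.

*Step 5: conclusion.* Each good cell contributes at least $K'/20$ iterates satisfying the bound of Lemma 7. Therefore
$$
\epsilon\ge\frac{cA^2W^{-2\theta}}{\alpha^2b\ell}\ge\frac{cg^2}{\ell^3}\min\big\{Z^2,\;K'W^{-2\theta}\big\},\qquad Z:=\frac{\alpha LK'W^{-\theta}}{\sqrt b}.
$$
Since $W^{-\theta}\ge c\max\{(\alpha L)^\theta,\delta^\theta\}$ and $\alpha LX\ge1$, we have $Z\ge c\,\alpha LX$, and hence $Z^2\ge c\,\alpha LX$. Since $K'\ge X$, $2\theta<1$ and $\alpha L<2$, we also have $K'W^{-2\theta}\ge c\,\alpha LX$. It follows that
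$$
\epsilon\ge\frac{cg^2\alpha LX}{\ell^3}=\frac{cL\Delta X}{2T\ell^3},
$$
which is (16). ∎
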